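# Existence and Values of the Correlation and Rényi Dimensions of Analytic Kaplan–Yorke Attractors

Claude

*Autonomous unpublished manuscript*

Procedures for estimating the correlation dimension presuppose that this dimension exists, and they are commonly tested on the Kaplan–Yorke map. We settle the question of existence for all maps $F(x,y)=(T(x),\lambda(x)y+\phi(x))$ in which $T$ is an expanding circle map, $0<|\lambda|<1$, and $T,\lambda,\phi$ are real analytic. Either the attractor is the graph of an analytic function, or the Rényi dimensions $D(q)$, $q\ge 0$, of the natural measure exist and are given by an explicit pressure formula. They are continuous across $q=1$, where they equal the Lyapunov dimension. No transversality condition is imposed. For the classical map, $D(q)=\min\{2,\,1+\log 2/\log(1/|\lambda|)\}$ for every $q\ge0$ and every $0<|\lambda|<1$. We also determine $D(q)$, $q>1$, for every Smale–Williams solenoid obtained from such a map by adding a third, more strongly contracted, affine coordinate.

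**KEY WORDS:** Correlation dimension; Rényi dimensions; Kaplan–Yorke map; solenoids; overlaps; inverse theorems.

## 1. INTRODUCTION

The correlation dimension $\nu$ of Grassberger and Procaccia [13] and the Rényi dimensions $D(q)$ of Hentschel and Procaccia [14] are defined by limits which need not exist. Cutler [8] placed these quantities in a rigorous framework, and asked when the lower and upper limits agree and when $D(q)$ passes continuously through the information dimension $\sigma$. Cutler's analysis of least squares estimates takes the existence of $\nu$ as a hypothesis. Its error estimates are tried out on the map of Kaplan and Yorke [17], which is also a test case in [9] and [13].

Existence is known for self-conformal measures [19] and for Gibbs measures on hyperbolic sets of surface diffeomorphisms [20]. Without conformality even the capacity of an invariant set may fail to exist [16]. The Kaplan–Yorke map is neither conformal nor invertible, and its attractor is a union of curves which cross one another. For $q>1$ the value of $D(q)$ is sensitive to rare places where unusually many curves meet, so a description of typical points does not determine it.

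In this paper we treat every real-analytic map consisting of a scalar linear response driven by an expanding circle map. Unless the attractor is a single analytic curve, we show that crossings never lower $D(q)$, $q\ge0$, by more than lack of room in the plane requires. This answers both of Cutler's questions for these maps in the range $q\ge0$. It also justifies for them a thermodynamic formula of the kind used by Grassberger *et al.* [12].

Earlier work on these attractors mainly concerns $T(x)=bx$ and constant $\lambda$. When $b\lambda>1$, Tsujii [28] used transversality to obtain a square-integrable density, and hence $\nu=2$, for generic $\phi$. This was developed by Avila *et al.* [2] and, for a sinusoidal forcing, by Shen [25]. See [6] for the correlation dimension of typical iterated function systems, and [10, 18] for solenoids in higher dimensions. The result closest to ours is that of Ren [21], which builds on Hochman [15] and Ren and Shen [23]. For $T(x)=bx$, constant $\lambda$, and analytic $\phi$, it states that either the attractor is an analytic graph or $\sigma$ equals the Lyapunov dimension (see also [22]). We determine the whole spectrum $q\ge0$, and we allow nonlinear $T$ and variable $\lambda$.

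For self-similar measures, the corresponding step from $q=1$ to $q>1$ was taken by Shmerkin [26]. We use the inverse theorem of that paper and its strategy of improving an extremal moment exponent by convolution. Shmerkin and Usuki [27] have carried the method to Markov-driven self-similar measures, and we borrow their term "worst case" for this exponent. The step is not automatic: Usuki [29] found Möbius systems with exponential separation for which the expected formula fails at large $q$. Our fiber measures are not convolutions, and we have no separation estimate valid on every fiber. We recover an approximate convolution by freezing the remote past of an orbit, as is done for entropy in [3, 21, 23]. The new ingredient replaces separation. We show that any three curves of the attractor are affinely independent, and deduce that very few remote pasts can bring many recent pasts together.

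Section 2 contains the definitions and main theorems. Section 3 proves the independence of the curves, and Section 4 uses it to bound the moments of all fiber measures simultaneously. The dimension formulas are derived in Section 5. The use of the inverse theorem is confined to Appendix A.

## 2. DEFINITIONS AND DIMENSION FORMULAS

For a finite measure $\mu$ of compact support and $q\ge0$, let
$$S_q(\mu,r)=\sum_Q\mu(Q)^q,$$
where $Q$ runs over the cubes of positive mass in a grid of side $r$. This sum changes by at most a bounded factor if $r$ changes by a bounded factor, or if the mass is moved through distances $O(r)$. We use these facts without further mention. For $q\neq1$ the Rényi dimension is
$$D(q)=\lim_{r\to0}\frac{\log S_q(\mu,r)}{(q-1)\log r},\tag{2.1}$$
provided the limit exists. The correlation dimension is $\nu=D(2)$, and $D(0)$ is the capacity of the support. For $q>0$ it is standard that $S_q(\mu,r)$ is comparable to $\int\mu(B(z,r))^{q-1}\mu(dz)$, so (2.1) agrees with the definition by balls in [8]. As in that paper, we say that $\mu$ has information dimension $\sigma$ if $\log\mu(B(z,r))/\log r\to\sigma$ for $\mu$-almost all $z$.

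Let $\mathbb T=\mathbb R/\mathbb Z$. Throughout, $F$ is a map of $\mathbb T\times\mathbb R$ of the form
$$F(x,y)=\big(T(x),\ \lambda(x)y+\phi(x)\big),\qquad |T'|>1,\quad 0<|\lambda|<1,\tag{2.2}$$
with $T,\lambda,\phi$ real analytic. Its attractor is $\Lambda=\bigcap_nF^n(\mathbb T\times[-R,R])$ for large $R$. The map $T$ has a unique absolutely continuous invariant probability $\pi$, whose density is positive and continuous. The natural measure $m$ is the unique $F$-invariant probability projecting to $\pi$. Its Lyapunov exponents are
$$\chi_+=\int\log|T'|\,d\pi,\qquad \chi_-=\int\log|\lambda|\,d\pi.$$

Write $\operatorname{Pr}$ for topological pressure with respect to $T$, and define $\beta(t)$, $t\in\mathbb R$, by
$$\operatorname{Pr}\big(-t\log|T'|-\beta(t)\log|\lambda|\big)=0.\tag{2.3}$$
By the thermodynamic formalism [5, 24], $\beta$ is analytic and concave, with $\beta(1)=0$ and $\beta'(1)=\chi_+/|\chi_-|$. Set
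$$\tau(q)=\begin{cases}\min\{\beta(q),\,q-1\},& q>1,\\[1mm] \displaystyle q\max_{q\le t\le1}\frac{1+\beta(t)}{t}-1,&0<q<1,\\[3mm] \max\{\beta(0),\,-1\},&q=0.\end{cases}\tag{2.4}$$

**Theorem 2.1.** Let $F$ be a real-analytic map of the form (2.2), and suppose that $\Lambda$ is not the graph of an analytic function on $\mathbb T$. Then:

(a) For every $q\ge0$, $q\ne1$, the Rényi dimension of $m$ exists and
$$D(q)=1+\frac{\tau(q)}{q-1}.$$
In particular, $\nu=\min\{2,\,1+\beta(2)\}$.

(b) The measure $m$ has information dimension $\sigma=\min\{2,\,1+\chi_+/|\chi_-|\}$, and $D(q)\to\sigma$ as $q\to1$.

In the excluded case all of these dimensions equal 1.

**Example 2.1. The Kaplan–Yorke Map.** Let $F(x,y)=(2x,\lambda y+\cos4\pi x)$ with a constant $0<|\lambda|<1$. An invariant graph $y=u(x)$ would satisfy $u(2x)-\lambda u(x)=\cos4\pi x$. Comparing Fourier coefficients gives $\hat u(1)=0$, $\hat u(2)=-1/(2\lambda)$, and $\hat u(2^{k+1})=\hat u(2^k)/\lambda$ for $k\ge1$. This is impossible for bounded $u$, so Theorem 2.1 applies. Here $\beta(t)=(t-1)\log2/\log(1/|\lambda|)$, and therefore
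$$D(q)=\sigma=\min\Big\{2,\ 1+\frac{\log2}{\log(1/|\lambda|)}\Big\}\qquad\text{for all }q\ge0.$$
For the value $\lambda=0.2$ used in [8], $\nu=1+\log2/\log5\approx1.4307$. Letting $q\to\infty$ also gives $m(B(z,r))\le C_\zeta r^{\sigma-\zeta}$ for every $\zeta>0$ and at every point $z$.

**Example 2.2. Smoothness Is Not Enough.** Let $T(x)=3x$ and $\lambda=1/3$. Let $\phi\ge0$ be a nonzero $C^\infty$ function supported in an arc shorter than $1/3$. Every $x$ has at least two preimages at which $\phi=0$. Hence $\Lambda$ contains the circle $y=0$ as well as points with $y>0$, and is not a graph. Moreover, every fiber has conditional mass at least $(2/3)^n$ within $O(3^{-n})$ of $y=0$. The upper limit in (2.1) for $q=2$ is thus at most $1+\log(9/4)/\log3<2$, whereas the formula of Theorem 2.1 gives 2.

Our second theorem concerns invertible systems. Let
$$\hat F(x,y,z)=\big(T(x),\ \lambda(x)y+\phi(x),\ \kappa(x)z+\psi(x,y)\big),\qquad 0<|\kappa|<|\lambda|,\tag{2.5}$$
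with $T,\lambda,\phi$ as in (2.2) and $\kappa,\psi$ real analytic. Suppose that $\hat F$ maps a solid torus $\mathbb T\times\mathcal B$ injectively into its interior, where $\mathcal B\subset\mathbb R^2$ is compact and convex. The attractor is then a hyperbolic solenoid with nonconformal contraction. Its natural measure is again the invariant lift of $\pi$.

**Theorem 2.2.** For every such $\hat F$ and every $q>1$, the Rényi dimension of the natural measure exists and equals
$$1+\frac{\tau(q)+\gamma(q)}{q-1},$$
where $\gamma(q)$ is determined by $\operatorname{Pr}\big(-q\log|T'|-\tau(q)\log|\lambda|-\gamma(q)\log|\kappa|\big)=0$.

## 3. INDEPENDENCE OF THE CURVES OF THE ATTRACTOR

Passing to the second iterate changes neither the measures nor the formulas above. We may therefore assume $T'>1$ and $\lambda>0$, and also $\kappa>0$ in (2.5). Let $b\ge2$ be the degree of $T$. We place a fixed point at 0 and use the same letter for the lift to $\mathbb R$ with $T(0)=0$ and $T(x+1)=T(x)+b$.

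Let $\Omega=\{0,\dots,b-1\}^{\mathbb N}$. For a word $w=w_1\cdots w_n$, let $[w]\subset\Omega$ be its cylinder and $w|i$ its prefix of length $i$. Put
$$k(w)=\sum_{i=1}^nw_ib^{i-1},\qquad x_w=T^{-n}(x+k(w)),$$
$$\lambda_w(x)=\prod_{i=1}^n\lambda(x_{w|i}),\qquad Y_w(x)=\sum_{i=1}^n\lambda_{w|i-1}(x)\,\phi(x_{w|i}).$$
Then $(x_w)_v=x_{wv}$, and $x_w\in[0,1]$ whenever $x\in[0,1]$. For $\omega\in\Omega$ let $Y(x,\omega)=\lim_nY_{\omega|n}(x)$. The attractor is the union of the graphs of the functions $Y(\cdot,\omega)$ over $[0,1]$, and
$$Y(x,w\omega)=Y_w(x)+\lambda_w(x)Y(x_w,\omega),\qquad \lambda_{wv}(x)=\lambda_w(x)\lambda_v(x_w).\tag{3.1}$$
We rescale $y$ so that $|Y|\le1/4$.

The map $T^{-1}$ extends holomorphically to a thin strip about $\mathbb R$, which it contracts into itself and on which $\sup|\lambda|<1$. Thus $\omega\mapsto Y(\cdot,\omega)$ is a continuous map into the bounded holomorphic functions on that strip. Together with the contraction of $T^{-1}$, this gives
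$$|Y(x,\omega)-Y(x',\omega)|+\big|\log\lambda_w(x)-\log\lambda_w(x')\big|\le C|x-x'|\tag{3.2}$$
uniformly in $\omega$ and $w$.

For constant $\lambda$, a version of the next lemma concerning two curves is due to Ren and Shen [23] and Gao and Shen [11]. Variable contraction requires three.

**Lemma 3.1.** Suppose that $\Lambda$ is not an analytic graph. If $\omega^0,\omega^1,\omega^2\in\Omega$ are distinct, then the functions $Y(\cdot,\omega^1)-Y(\cdot,\omega^0)$ and $Y(\cdot,\omega^2)-Y(\cdot,\omega^0)$ are linearly independent.

*Proof.* Identify $\Omega$ with the group $\mathbb Z_b$ of $b$-adic integers by $\omega\mapsto\sum\omega_ib^{i-1}$. Then $Y(x+1,\omega)=Y(x,\omega+1)$. Let
$$G=(\mathbb R\times\mathbb Z_b)/\{(k,-k):k\in\mathbb Z\}.$$
This is a compact connected group which contains $\mathbb Z_b$ and a dense copy of $\mathbb R$. Multiplication by $b$ is an automorphism of $G$. The characters of $G$ are
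$$e_{j/b^n}(s,\omega)=\exp\big(2\pi i\,j(s+k(\omega|n))/b^n\big),\qquad j\in\mathbb Z,\ n\ge0.$$

Let $H$ be the homeomorphism of $\mathbb R$ with $H(s+1)=H(s)+1$ and $H(bs)=T(H(s))$. Then $U(s,\omega)=Y(H(s),\omega)$ is a continuous function on $G$. For $g\in\mathbb Z_b$ put $\Delta_g(z)=U(z+g)-U(z)$. By (3.1),
$$\Delta_{b^ng}(b^nz)=\Gamma_n(z)\Delta_g(z),\tag{3.3}$$
where $\Gamma_n(z)>0$ is a product of values of $\lambda$ and does not depend on $g$. The set $\mathcal N=\{g\in\mathbb Z_b:\Delta_g\equiv0\}$ is a subgroup. By (3.3), $bg\in\mathcal N$ implies $g\in\mathcal N$.

We first claim that if $\Delta_g$ and $\Delta_{g'}$ are linearly dependent, then one of $g$, $g'$, $g-g'$ belongs to $\mathcal N$. Let $a\Delta_g+a'\Delta_{g'}=0$ with real $(a,a')\ne(0,0)$. The claim is immediate if one of $a$, $a'$, $a+a'$ is zero. Otherwise, every character $e$ occurring in the Fourier series of $U$ satisfies
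$$a\,e(g)+a'e(g')-(a+a')=0.$$
One of the unit complex numbers $e(g),e(g'),1$ is then a proper convex combination of the other two, so all three are equal. Hence $g\in\mathcal N$.

Next we claim that $\mathcal N=\{0\}$. Suppose that $0\ne h\in\mathcal N$. Every $\Delta_g$ is invariant under translation by $h$. If $z'-z=j\,b^{-n}h$ with $j\in\mathbb Z$, then (3.3) gives $\Gamma_n(z)\Delta_g(z)=\Gamma_n(z')\Delta_g(z')$ for all $g$. Consequently
$$\Delta_g(z)\Delta_{g'}(z')=\Delta_{g'}(z)\Delta_g(z')\qquad\text{for all }g,g'\in\mathbb Z_b.\tag{3.4}$$
The elements $j\,b^{-n}h$ form a dense subgroup of $G$. Indeed, if $e_{i/b^l}$ is trivial on them, then $ih\in b^{l+n}\mathbb Z_b$ for all $n$. This means $ih=0$, and so $i=0$ because $\mathbb Z_b$ is torsion free.

Thus (3.4) holds for all $z,z'$, and any two of the functions $\Delta_g$ are linearly dependent. The first claim, with $g'=-g$, gives $2\mathbb Z_b\subset\mathcal N$. If $b$ is odd, then $2\mathbb Z_b=\mathbb Z_b$. If $b$ is even, then $b\mathbb Z_b\subset\mathcal N$, which again gives $\mathcal N=\mathbb Z_b$. In either case $Y$ is independent of $\omega$ and periodic in $x$. Then $\Lambda$ is an analytic graph, contrary to hypothesis.

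Finally, a linear relation between the two functions in the lemma is a relation between $\Delta_{\omega^1-\omega^0}$ and $\Delta_{\omega^2-\omega^0}$ on the dense set $\mathbb R+\omega^0$. It therefore holds on $G$, and the two claims exclude it. ∎

In a sequence $w\omega$ we think of $w$ as the recent past and $\omega$ as the remote past. The following lemma takes the place of a separation hypothesis. It is essential that $K$ does not depend on $n$ or $\ell$.

**Lemma 3.2.** Suppose that $\Lambda$ is not an analytic graph. For each integer $N\ge2$ there are an integer $K$ and a constant $B$ with the following property. Let $x\in[0,1]$, let $A$ be a set of $K$ words of a common length $n$, and let $\ell$ be a multiple of $N$. Then the set
$$V_A=\big\{\omega:\ |Y(x,w\omega)-Y(x,w'\omega)|\le e^{-B(n+\ell)}\text{ for all }w,w'\in A\big\}$$
meets at most $2^{\ell/N}$ cylinders of length $\ell$.

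*Proof.* Consider the functions
$$g=\sum_{i=1}^2a_i\big(Y(\cdot,\omega^i)-Y(\cdot,\omega^0)\big),\tag{3.5}$$
where $a_1^2+a_2^2=1$ and the prefixes $\omega^0|N,\ \omega^1|N,\ \omega^2|N$ are distinct. They form a compact family of analytic functions, and by Lemma 3.1 none is identically zero. Hence there are $k$ and $c_0>0$ such that $\max_{0\le i\le k}|g^{(i)}(\xi)|\ge2c_0$ for all such $g$ and all $\xi\in[0,1]$.

The derivatives of order at most $k+1$ are uniformly bounded. We can therefore divide $[0,1]$ into $n_0$ intervals such that, on each of them, every $g$ has a derivative of some fixed order $i\le k$ with modulus at least $c_0$ throughout. Put $K=kn_0+1$. Among any $K$ points of $[0,1]$ at mutual distances at least $s$, where $s\le1$, some $k+1$ lie in one interval. The mean value theorem for divided differences shows that at one of these points
$$|g|\ge c_0s^k/(k+1)!.\tag{3.6}$$

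It suffices to prove that, for each word $u$ with $|u|\le\ell$, at most two of the cylinders $[uv]$ with $|v|=N$ meet $V_A$. Suppose instead that $u\omega^0,u\omega^1,u\omega^2\in V_A$, with the prefixes $\omega^i|N$ distinct. For $w\in A$ and $i=1,2$, put
$$d_i(w)=Y(x,wu\omega^i)-Y(x,wu\omega^0).$$
As $w$ varies in $A$, each $d_i(w)$ varies by at most $2e^{-B(n+\ell)}$. Choose a unit vector $(a_1,a_2)$ orthogonal to $(d_1(w_0),d_2(w_0))$ for one $w_0\in A$, and define $g$ by (3.5). By (3.1),
$$|g(x_{wu})|=\frac{|a_1d_1(w)+a_2d_2(w)|}{\lambda_{wu}(x)}\le3e^{-B(n+\ell)}(\min\lambda)^{-(n+\ell)},\qquad w\in A.$$
The $K$ points $x_{wu}$ are at mutual distances at least $(\max T')^{-(n+\ell)}$. For large $B$ this contradicts (3.6). ∎

## 4. MOMENT BOUNDS ON EVERY FIBER

We write $a\asymp a'$ when $a/a'$ lies between two positive constants. Let $P$ be a probability on $\Omega$ which gives every cylinder positive mass and satisfies
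$$P[wv]\asymp P[w]P[v].\tag{4.1}$$
For $x\in[0,1]$ let $\mu_x$ be the image of $P$ under $Y(x,\cdot)$. For $E\subset\Omega$ let $\mu_x^E$ be the image of the restriction of $P$ to $E$.

Fix $q>1$. By (3.2) and (4.1), the limit
$$\lim_{n\to\infty}\frac1n\log\sum_{|w|=n}P[w]^q\lambda_w(x)^{-s}$$
exists and is independent of $x$. It is continuous and strictly increasing in $s$. Denote its zero by $\beta_P(q)$.

**Theorem 4.1.** If $\Lambda$ is not an analytic graph, then as $r\to0$
$$\sup_{0\le x\le1}S_q(\mu_x,r)\le r^{\min\{\beta_P(q),\,q-1\}-o(1)}.$$

### 4.1. The Worst-Case Exponent

Put $M(r)=\sup_xS_q(\mu_x,r)$. By (3.1) and (4.1), for $\delta\le\lambda_w(x)$,
$$S_q(\mu_x^{[w]},\delta)\le C\,P[w]^q\,M(\delta/\lambda_w(x)).\tag{4.2}$$
For $r\le1$ let $W_x(r)$ consist of the words $w$ which satisfy $\lambda_w(x)\le r$ and have no proper prefix with this property. Their cylinders partition $\Omega$. Each such word has $\lambda_w(x)\asymp r$, and the image of its cylinder has diameter at most $r/2$. For an interval $I$, we denote by $aI$ the concentric interval $a$ times as long.

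**Lemma 4.2.** Let $\delta\le r\le1$, and let $E$ be a union of cylinders $[w]$ with $\lambda_w(x)\ge r$. Then for every interval $I$ of length $r$,
$$S_q(\mu_x^E|_{2I},\delta)\le C\,M(\delta/r)\,\mu_x^E(3I)^q.\tag{4.3}$$
Consequently,
$$S_q(\mu_x^E,\delta)\le C\,M(\delta/r)\,S_q(\mu_x^E,r).\tag{4.4}$$

*Proof.* The set $E$ is a union of cylinders from $W_x(r)$. Those whose images meet $2I$ have images inside $3I$, so their total mass is at most $\mu_x^E(3I)$. Minkowski's inequality and (4.2) give (4.3). Summing over a grid of intervals $I$ gives (4.4). ∎

Taking $E=\Omega$, we obtain $M(rr')\le CM(r)M(r')$. Hence there is a number $\tau_*$ such that
$$M(r)=r^{\tau_*+o(1)}.\tag{4.5}$$

The next lemma is the analogue of the flattening theorem of [26]. It is proved in Appendix A.

**Lemma 4.3.** Suppose that $\tau_*<q-1$. Given $\alpha>0$ and $C_0>0$, there is $\eta>0$ such that the following holds for all small $\varepsilon$. Let $\theta$ be a measure of total mass at most 1, supported in an interval of length $C_0$, which gives mass at most $\varepsilon^\alpha$ to every interval of length $\varepsilon$. Then
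$$S_q(\theta*\mu_x,\varepsilon)\le C\varepsilon^{\tau_*+\eta}\qquad\text{for all }x\in[0,1].$$

### 4.2. Proof of Theorem 4.1

Suppose that $\tau_*<\min\{\beta_P(q),q-1\}$. Then there is $c>0$ such that, for all $n$ and $x$,
$$\sum_{|w|=n}P[w]^q\lambda_w(x)^{-\tau_*}\le Ce^{-cn}.\tag{4.6}$$
We choose constants in the following order.

1. Put $c_1=c/(10(q-1))$.
2. Take $N\ge2$ with $(q-1)\log2\le cN/2$, and let $K,B$ be given by Lemma 3.2.
3. Take a multiple $R$ of $N$ with $(q-1)(K+1)\log b\le cR/2$.
4. Take an integer $J>B(1+R)/c_1$.
5. Take $L>c_1J+(1+R)\log(1/\min\lambda)$.

For large $n$ put
$$\varepsilon=e^{-c_1n},\qquad \ell=Rn,\qquad \delta=e^{-Ln}.$$
We will find $c'>0$ such that, uniformly in $x$,
$$S_q(\mu_x,\delta)\le\delta^{\tau_*}e^{-c'n+o(n)}.\tag{4.7}$$
This contradicts (4.5). Note that (4.5) gives $M(r)\le r^{\tau_*}e^{o(n)}$ uniformly for $\delta\le r\le1$.

Fix $x$. Sort the words of length $n$ into $O(n^2)$ *types* according to the dyadic ranges containing $\lambda_w(x)$ and $P[w]$. By Minkowski's inequality it is enough to prove (4.7) for the sequences which begin with a word of one given type. We consider only such words from now on. Thus $\rho/2<\lambda_w(x)\le\rho$ for some $\rho\le1$, and the weights $P[w]$ agree to within a factor of 2.

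Divide these words into *classes*. Two words belong to the same class if their values of $Y_w(x)$ lie in the same grid interval of length $\rho$, and if their values of $x_w$, and likewise of $\log\lambda_w(x)$, lie in the same grid interval of length $\varepsilon^2$. A class is *small* if it has at most $1/\varepsilon$ members, and *large* otherwise.

**Step 1. Small classes.** Each grid interval of length $\rho$ accounts for at most $C\varepsilon^{-4}$ classes. An interval of length $\delta$ therefore meets the images of at most $C\varepsilon^{-5}$ cylinders from small classes. By Hölder's inequality, (4.2), and (4.6), the union $E$ of all cylinders from small classes satisfies
$$S_q(\mu_x^E,\delta)\le C\varepsilon^{-5(q-1)}\sum_{|w|=n}P[w]^qM(\delta/\lambda_w(x))\le\delta^{\tau_*}e^{-cn/2+o(n)}.\tag{4.8}$$

**Step 2. Exceptional remote pasts.** Put $r_j=2\rho\varepsilon^j$ for $0\le j\le J$. For $w$ in a large class $\mathcal C$ and $\omega\in\Omega$, define
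$$n_j(w,\omega)=\#\{w'\in\mathcal C:\ |Y(x,w'\omega)-Y(x,w\omega)|\le r_j\}.$$
By (3.1), $n_0(w,\omega)=\#\mathcal C>1/\varepsilon$.

Call $w\omega$ *exceptional* if $n_J(w,\omega)\ge K$. Since $2r_J\le e^{-B(n+\ell)}$ for large $n$, this implies $\omega\in V_A$ for one of at most $b^{nK}$ sets $A$. By Lemma 3.2, the set $E$ of exceptional sequences is covered by at most $b^{n(K+1)}2^{\ell/N}$ cylinders of length $n+\ell$. By the choice of $N$ and $R$, the $(q-1)$th power of this number is at most $e^{c\ell}$. As in Step 1,
$$S_q(\mu_x^E,\delta)\le Ce^{c\ell}\sum_{|v|=n+\ell}P[v]^qM(\delta/\lambda_v(x))\le\delta^{\tau_*}e^{-cn+o(n)}.\tag{4.9}$$

**Step 3. The remaining sequences.** For every remaining $w\omega$ we have $n_J/n_0<K\varepsilon\le\varepsilon^{1/2}$. Hence there is $j<J$ for which
$$n_{j+1}(w,\omega)\le\varepsilon^{1/(2J)}\,n_j(w,\omega).\tag{4.10}$$
As $J$ is fixed, we may treat each $j$ separately.

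Choose a representative $w_0$ in each large class $\mathcal C$. Partition $\Omega$ into cylinders $[u]$ by taking the shortest words $u$, possibly empty, with $\lambda_{w_0u}(x)\le r_j$. For a fixed pair $(\mathcal C,u)$ write
$$a=\lambda_{w_0u}(x),\qquad x'=x_{w_0u},\qquad t_w=Y_{wu}(x)\quad(w\in\mathcal C).$$
Then $r_j/C\le a\le r_j$. The definition of a class and (3.2) give $\lambda_{wu}(x)=a(1+O(\varepsilon^2))$ and $|x_{wu}-x'|\le\varepsilon^2$. Therefore, for all $w\in\mathcal C$ and $\omega\in\Omega$,
$$\big|Y(x,wu\omega)-t_w-aY(x',\omega)\big|\le Cr_j\varepsilon^2\le r_{j+1}/4.\tag{4.11}$$

Let $\mathcal G(\mathcal C,u)$ be the set of $w\in\mathcal C$ such that $(w,u\omega)$ satisfies (4.10) for at least one $\omega$. Let $E_j$ be the union of the cylinders $[wu]$ over all pairs $(\mathcal C,u)$ and all $w\in\mathcal G(\mathcal C,u)$. Then $E_j$ contains every sequence satisfying (4.10). By (4.10) and (4.11), each $w\in\mathcal G(\mathcal C,u)$ has
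$$\#\{w'\in\mathcal C:|t_{w'}-t_w|\le r_{j+1}/2\}\le\varepsilon^{1/(2J)}\,\#\{w'\in\mathcal C:|t_{w'}-t_w|\le2r_j\}.\tag{4.12}$$

Let $I$ be a grid interval of length $r_j$. Let $E(\mathcal C,u,I)$ be the union of the cylinders $[wu]$ with $w\in\mathcal G(\mathcal C,u)$ and $t_w\in I$. When this set is nonempty, put
$$n(\mathcal C,u,I)=\#\{w\in\mathcal C:t_w\in5I\},$$
and let $\theta$ place mass $1/n(\mathcal C,u,I)$ at $t_w/a$ for each $w\in\mathcal G(\mathcal C,u)$ with $t_w\in I$. This measure has total mass at most 1 and support of bounded diameter. By (4.12) it gives mass at most $2\varepsilon^{1/(2J)}\le\varepsilon^{1/(3J)}$ to every interval of length $\varepsilon$.

Apply Lemma 4.3 with $\alpha=1/(3J)$. Since $P[wu]\asymp P[w_0u]$ for $w\in\mathcal C$, it follows from (4.1) and (4.11) that
$$\begin{aligned}S_q\big(\mu_x^{E(\mathcal C,u,I)},r_{j+1}\big)^{1/q}&\le C\,n(\mathcal C,u,I)\,P[w_0u]\,S_q(\theta*\mu_{x'},\varepsilon)^{1/q}\\&\le C\,n(\mathcal C,u,I)\,P[w_0u]\,\varepsilon^{(\tau_*+\eta)/q}.\end{aligned}\tag{4.13}$$
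The cylinders $[wu]$ are disjoint as $\mathcal C$, $u$, and $w\in\mathcal C$ vary. Those with $t_w\in5I$ have images inside $7I$. Hence
$$\sum_{\mathcal C,u}n(\mathcal C,u,I)\,P[w_0u]\le C\mu_x(7I).$$
In particular, no factor is lost for the number of classes.

Sum (4.13) over $(\mathcal C,u)$ by Minkowski's inequality. The resulting measure is supported in $3I$, and the intervals $3I$ have bounded overlap. We conclude that
$$S_q(\mu_x^{E_j},r_{j+1})\le C\varepsilon^{\tau_*+\eta}\sum_I\mu_x(7I)^q\le C\varepsilon^{\tau_*+\eta}M(r_j).$$
The cylinders forming $E_j$ have $\lambda_{wu}(x)\ge r_{j+1}$, and $\delta\le r_{j+1}$. Thus (4.4) applies and gives
$$S_q(\mu_x^{E_j},\delta)\le C\,M(\delta/r_{j+1})\,\varepsilon^{\tau_*+\eta}M(r_j)\le\delta^{\tau_*}e^{-c_1\eta n+o(n)}.\tag{4.14}$$
Inequalities (4.8), (4.9), and (4.14) together yield (4.7). ∎

## 5. DERIVATION OF THE DIMENSION FORMULAS

For real $t$ let $\pi_t$ be the Gibbs state of the potential in (2.3), so that $\pi_1=\pi$. Since $\pi_t$ is invariant, the formula $P_t[w]=\pi_t\{x_w:0\le x<1\}$ defines a probability on $\Omega$. Write $p_w=P_1[w]$. The Gibbs property [5] gives
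$$p_w\asymp1/(T^{|w|})'(x_w),\qquad P_t[w]\asymp p_w^t\lambda_w(x)^{-\beta(t)}.\tag{5.1}$$
Thus $P_t$ satisfies (4.1), and
$$\beta_{P_t}(q)=\beta(qt)-q\beta(t),\qquad \sum_{w\in W_x(r)}p_w^t\asymp r^{\beta(t)}.\tag{5.2}$$
From now on $\mu_x$ denotes the image of $P_1$. The deduction of the range $q<1$ from the range $q>1$ is modeled on the work of Barral and Feng [4] on self-similar measures.

**Lemma 5.1.** Suppose that $\Lambda$ is not an analytic graph. For each $q\ge0$, $q\ne1$, we have $S_q(\mu_x,r)=r^{\tau(q)+o(1)}$ uniformly in $x\in[0,1]$.

*Proof.* We may move the mass of each cylinder of $W_x(r)$ to one point of its image, using the same points for all the measures $P_t$.

Let $q>1$. The upper bound is Theorem 4.1. For the lower bound, Hölder's inequality gives $S_q\ge c\,r^{q-1}$, and we also have $S_q\ge\sum_{W_x(r)}p_w^q\asymp r^{\beta(q)}$.

Now let $0<q<1$. Sort $W_x(r)$ into $O(\log(1/r))$ groups in which the weights agree to within a factor of 2. A group of $k$ words with weights comparable to $p$ occupies at most $\min\{k,C/r\}$ intervals. For $q\le t\le1$, the exponent $1-q$ is the sum of the nonnegative numbers $q/t-q$ and $1-q/t$. By concavity and (5.2), the moment sum of the group is at most
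$$C(kp)^q\min\{k,1/r\}^{1-q}\le C(kp^t)^{q/t}r^{q/t-1}\le Cr^{(q/t)(1+\beta(t))-1}.$$
Since $s\mapsto s^q$ is subadditive, $S_q\le r^{\tau(q)-o(1)}$. For $q=0$ the same bound holds because $S_0\le C\min\{r^{\beta(0)},r^{-1}\}$.

It remains to prove the lower bound for $0\le q<1$. Put $f(t)=t\beta'(t)-\beta(t)$ and fix $t\in[0,1]$. Let $a_I$ and $c_I$ be the masses which a grid interval $I$ receives from $P_t$ and $P_1$, respectively. Jensen's inequality gives
$$\log\sum_Ic_I^q\ge(1-q)\sum_Ia_I\log\frac1{a_I}-q\sum_Ia_I\log\frac{a_I}{c_I}.\tag{5.3}$$
For $h>0$ the first sum on the right is at least $-h^{-1}\log\sum_Ia_I^{1+h}$. Apply Theorem 4.1 to $P_t$ with exponent $1+h$, use (5.2), and then let $h\to0$. This yields
$$\sum_Ia_I\log\frac1{a_I}\ge\big(\min\{1,f(t)\}-o(1)\big)\log\frac1r.$$
By the log-sum inequality, Jensen's inequality, (5.1), and (5.2), the second sum is at most
$$\frac1h\log\sum_{w\in W_x(r)}P_t[w]^{1+h}p_w^{-h}=\frac{\beta(t+h(t-1))-(1+h)\beta(t)}{h}\log r+O_h(1).$$
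Letting $h\to0$ bounds it by $(\beta'(t)-f(t)+o(1))\log(1/r)$. Thus (5.3) gives $S_q\ge r^{e(t)+o(1)}$, where
$$e(t)=q\big(\beta'(t)-f(t)\big)-(1-q)\min\{1,f(t)\}.$$

For $q=0$ we have $e(0)=\tau(0)$. For $q>0$ let $t$ attain the maximum in (2.4). The derivative of $(1+\beta(t))/t$ is $(f(t)-1)/t^2$. Hence either $f(t)=1$, or $t=q$ and $f(t)\le1$, or $t=1$ and $f(t)\ge1$. In each case substitution gives $e(t)=q(1+\beta(t))/t-1=\tau(q)$. ∎

**Proof of Theorem 2.1.** Given the present position $x$, a stationary orbit of $(T,\pi)$ has recent past $w$ with probability comparable to $1/(T^{|w|})'(x_w)\asymp p_w$. Hence $m$ lies between constant multiples of the image of $dx\times P_1$ under $(x,\omega)\mapsto(x,Y(x,\omega))$.

By (3.2), the squares in the grid column over $[x,x+r)$ contribute to $S_q(m,r)$ an amount comparable to $r^qS_q(\mu_x,r)$. There are about $1/r$ columns, so Lemma 5.1 gives
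$$S_q(m,r)=r^{q-1+\tau(q)+o(1)}.$$
This proves (a).

Let $\sigma=1+\min\{1,\beta'(1)\}$. Clearly $D(q)\to\sigma$ as $q\downarrow1$. The function $f$ is nonincreasing on $[0,1]$, and $f(1)=\beta'(1)$. If $f(1)<1$, then $\tau(q)=\beta(q)$ for $q$ slightly below 1. If $f(1)\ge1$, then $\tau(q)=q-1$ for all $0<q<1$. In both cases $D(q)\to\sigma$ as $q\uparrow1$.

Given $\zeta>0$, apply Markov's inequality to $m(B(z,r))^{q-1}$, first with $q$ slightly above 1 and then with $q$ slightly below 1. It shows that the set of $z$ with $m(B(z,r))\notin[r^{\sigma+\zeta},r^{\sigma-\zeta}]$ has measure at most a positive power of $r$. The Borel–Cantelli lemma along $r=2^{-n}$ completes the proof of (b). ∎

**Proof of Theorem 2.2.** The point of the solenoid over $x$ with past $\omega$ has fiber coordinates $(Y(x,\omega),Z(x,\omega))$. Like $Y$, the function $Z$ is uniformly Lipschitz in $x$ and defines a continuous function on the connected group $G$. The difference $Z(x,\omega+1)-Z(x,\omega)$ has Haar integral zero, so it vanishes somewhere. If $Y$ were independent of $\omega$, some point would then have two distinct pasts, contradicting injectivity. Hence the attractor of the planar factor is not a graph, and Lemma 5.1 applies.

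Define $\kappa_w$ in the same way as $\lambda_w$. Up to a translation, the map from the fiber over $x_w$ to the fiber over $x$ has the form
$$(y,z)\mapsto\big(\lambda_wy,\ \kappa_wz+\psi_w(y)\big).$$
Here $|\psi_w'|\le C\lambda_w$, because $\max(\kappa/\lambda)<1$. This map therefore multiplies distances by at least $\kappa_w/C$.

Partition $\Omega$ by the shortest words $w$ with $\kappa_w(x)\le r$. By injectivity and compactness, the images of cylinders with different first letters are uniformly separated. Applying the preceding bound to the common prefix of two words of the partition, we see that the images of their cylinders are at distance at least $r/C$. Each image lies within $O(r)$ of a uniformly Lipschitz graph over the $y$ axis. Its moment sum is thus comparable to that of its projection to this axis. The moment sum of the whole fiber is therefore comparable to
$$\sum_wp_w^q\,S_q(\mu_{x_w},r/\lambda_w)=r^{\tau(q)+o(1)}\sum_wp_w^q\lambda_w^{-\tau(q)}=r^{\tau(q)+\gamma(q)+o(1)}.$$
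The last equality follows from the Gibbs property for the potential defining $\gamma(q)$. The estimate is uniform in $x$, and summing over columns as before proves the theorem. ∎

## 6. CONCLUDING REMARKS

For the maps of Theorems 2.1 and 2.2, the existence hypothesis in Theorem 3.3(c) of [8] always holds. The least squares slope of the logarithm of the correlation integral over the radii $s^nr_0,\dots,s^{2n-1}r_0$, where $0<s<1$, therefore converges to the value of $\nu$ found here. These maps thus provide test cases with known answers. They include cases in which $\nu$ and $\sigma$ differ: in Theorem 2.1 with $\sigma<2$, we have $\nu<\sigma$ unless $\beta$ is linear.

The proof gives no rate for the $o(1)$ terms. In particular, it does not decide whether the intercept in the least squares model stays bounded. We have also not treated $q<0$, or responses which are nonlinear in $y$. For the latter, the main missing ingredient is a substitute for Lemma 3.1.

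## APPENDIX A. PROOF OF LEMMA 4.3

In this appendix logarithms are to base 2, and $\|\cdot\|_q$ is the $\ell^q$ norm of a discrete measure. We use the following part of Theorem 2.1 of [26].

**Theorem A.1** (Shmerkin). Given $q>1$, $\zeta>0$, and $d_0$, there are an integer $d\ge d_0$ and $\delta_0>0$ such that the following holds for all large multiples $k=ld$ of $d$. Let $\bar\mu,\bar\theta$ be probabilities on $2^{-k}\mathbb Z\cap[1/4,3/4]$ with
$$\|\bar\mu*\bar\theta\|_q\ge2^{-\delta_0k}\|\bar\mu\|_q.$$
Then, after the dyadic grid is translated by a multiple of $2^{-k}$, there are a set $A$ of atoms of $\bar\mu$ and integers $R_1,\dots,R_{l-1}$ such that:

(a) $\|\bar\mu|_A\|_q\ge2^{-\zeta k}\|\bar\mu\|_q$, and the masses of the atoms in $A$ agree to within a factor of 2.

(b) Every dyadic interval of length $2^{-sd}$ which meets $A$ has exactly $R_s$ dyadic subintervals of length $2^{-(s+1)d}$ which meet $A$.

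(c) The set $\mathcal S=\{s:R_s\ge2^{(1-\zeta)d}\}$ satisfies
$$d(\#\mathcal S+1)\ge\log\|\bar\theta\|_q^{-q/(q-1)}-\zeta k.$$

The deduction follows the plan of [26]; see also Corso and Shmerkin [7]. Put $g=q-1-\tau_*>0$ and choose $\zeta>0$ with
$$(3q+1)\zeta<g(\alpha/3-\zeta).\tag{A.1}$$
By (4.3) and (4.5) there is $d_0$ with the following property. If $d\ge d_0$ and an interval $I$ of length at most 1 is divided into $2^d$ equal parts $I'$, then for every $x$
$$\sum_{I'}\mu_x(3I')^q\le2^{-(\tau_*-\zeta)d}\mu_x(3I)^q,\qquad \sum_{I'}\mu_x(3I')\le2^{\zeta d}\mu_x(3I).\tag{A.2}$$
Take $d$ and $\delta_0$ from Theorem A.1, and let $0<\eta<\min\{\zeta,\delta_0,\alpha/2\}$.

Splitting $\theta$ into boundedly many pieces and translating, we may assume that $\theta$ and $\mu_x$ are supported in $[1/4,3/4]$. If $\theta$ has total mass at most $\varepsilon^{\alpha/2}$, Minkowski's inequality gives $S_q(\theta*\mu_x,\varepsilon)\le C\varepsilon^{q\alpha/2}M(\varepsilon)$, which suffices. Otherwise we normalize $\theta$ to be a probability. Intervals of length $\varepsilon$ then have mass at most $\varepsilon^{\alpha/2}$.

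Let $k=ld$ be the least multiple of $d$ with $2^{-k}\le\varepsilon$. Form $\bar\mu$ and $\bar\theta$ from $\mu_x$ and $\theta$ by moving the mass of each dyadic interval of length $2^{-k}$ to its left endpoint. For small $\varepsilon$,
$$\|\bar\theta\|_q^{q/(q-1)}\le\max\bar\theta\le2^{-\alpha k/3}.$$
It is enough to prove that $\|\bar\mu*\bar\theta\|_q^q<2^{-(\tau_*+\eta)k}$ when $k$ is large.

Suppose not. Since $\|\bar\mu\|_q^q\le2^{-(\tau_*-o(1))k}$, Theorem A.1 applies. Part (a), the inequality $\|\bar\mu\|_q\ge\|\bar\mu*\bar\theta\|_q$, and part (c) give
$$\log\|\bar\mu|_A\|_q^q\ge-\big(\tau_*+(q+1)\zeta\big)k,\qquad d\,\#\mathcal S\ge(\alpha/3-\zeta)k-d.\tag{A.3}$$

Choose a point of $A$ uniformly at random. Let $I_s$ be the interval of length $2^{-sd}$ in the translated grid which contains it, and put $u_s=\mu_x(3I_s)$. By (b), given $I_s$, the interval $I_{s+1}$ is uniformly distributed over $R_s$ possibilities. Jensen's inequality and (A.2) yield
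$$\log R_s+q\,E\log\frac{u_{s+1}}{u_s}\le-(\tau_*-\zeta)d,\qquad \log R_s+E\log\frac{u_{s+1}}{u_s}\le\zeta d.\tag{A.4}$$
For $s\in\mathcal S$, the second inequality implies
$$\log R_s+q\,E\log\frac{u_{s+1}}{u_s}\le q\zeta d-(q-1)\log R_s\le-(\tau_*+g)d+2q\zeta d.$$
Sum this over $s\in\mathcal S$, and sum the first inequality of (A.4) over the other indices $1\le s<l$. Since $u_1\le1$ and $\#A\le2^d\prod_sR_s$, we obtain
$$\log\#A+q\,E\log u_l\le-\tau_*k-g\,d\,\#\mathcal S+2q\zeta k+O(1).$$
By (a), $u_l\ge\frac12\max_A\bar\mu$, so the left side is at least $\log\|\bar\mu|_A\|_q^q-q$. Comparison with (A.3) now gives
$$g(\alpha/3-\zeta)\le(3q+1)\zeta+O(1/k),$$
which contradicts (A.1) for large $k$. ∎
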